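# Spurious Minima Near the Ground Truth of Compact Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network constrained to a set of covering dimension $d$ is expected to have a benign loss near the ground truth once there are about $d$ samples. We determine how far this holds for networks with $h$ hidden nodes, smooth activations and Gaussian inputs in $\mathbb R^p$. Let $m=\min\{d,p\}$. For subspace constraints and $n$ noiseless samples, the largest radius that can be guaranteed free of spurious stationary points has order $\min\{1,\sqrt n/m\}$ when $d\lesssim n\lesssim hm$. It jumps to a constant at $n\asymp hm$. Below this threshold we construct spurious local minima whose number grows exponentially in the squared distance from the ground truth. The construction also applies to rank-one fine-tuning, where a model with $h+p$ parameters has such minima up to $n\asymp hp$. Finally, for general convex constraints we find the sample size at which the Hessian at the ground truth becomes restricted positive definite. It has order $d+\min\{hd,p\}$, which can exceed the previously stated bound by a factor $h$.

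## 1 Introduction

Weight sharing, pruning and low-rank updates reduce the number of free parameters in a neural network. Besides saving memory, they should reduce the amount of data needed for training. For a nonconvex loss, this requires the data to identify the true weights and also to remove the stationary points around them.

Oymak [13] studies this question for the model $y=o^T\sigma(W^\star x)$, where $W^\star\in\mathbb R^{h\times p}$ lies in a known set $\mathcal C$ of covering dimension $d$. With batches of $O(d)$ samples, he states two guarantees for projected gradient descent (PGD). An iterate that is independent of the batch contracts towards $W^\star$ from Frobenius distance about $h^{-1/2}$. An arbitrary iterate contracts from distance about $(hp)^{-1/2}$. About $h\log^2p$ fresh batches are used to pass from the first radius to the second.

It is natural to suspect that the smaller radius and the extra factor $h$ in the sample size come from the proof. We show that a guarantee valid for all starting points must in general pay for one or the other, and we find the exact tradeoff. Write $m=\min\{d,p\}$.

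- **Spurious minima.** We construct subspace and rank constraints for which the loss has $\exp(cr^2m^2/n)$ spurious local minima within distance $r$ of $W^\star$, starting from $r\asymp\sqrt n/m$. Such examples exist for sample sizes up to order $hm$. When $d\asymp p$, this is the number of parameters of the fully connected network.

- **Radius of convergence.** We prove a matching guarantee for PGD without fresh samples. The optimal radius has order $\min\{1,\sqrt n/m\}$ below $n\asymp hm$ and order $1$ above it. No logarithmic factors are lost.

- **Restricted eigenvalue.** For general convex constraints, the Hessian at $W^\star$ needs order $d+\min\{hd,p\}$ samples. This corrects the bound $O(d)$ in [13, Theorem 3.4].

### 1.1 Related Works

Zhong et al. [18] prove local convergence for fully connected networks using fresh samples. Fu, Chi and Liang [6] obtain uniform local convexity for the cross-entropy loss, with a sample size polynomial in $h$. Mei, Bai and Montanari [11] show that empirical and population landscapes agree after order $d\log d$ samples. Their constants depend on the tails of the gradient and Hessian, which grow with $h$ in our setting.

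The closest lower bound that we know is due to Liu, Wang and Wu [8]. For phase retrieval with $n=o(d\log d)$, they show that convexity and one-point convexity fail within distance $O(\sqrt{(\log n)/d})$ of the truth. We borrow their idea of perturbing the weights along a single sample. In comparison, our obstruction lasts for a factor $h$ beyond the dimension, which can be polynomial in $d$. It consists of actual local minima, and its radius is matched by an upper bound.

Spurious minima are also known for adversarial data [2] and for the population loss of ReLU networks [15]. Wang, Díaz and Jiang [17] show that benign population landscapes need not transfer to samples in nonsmooth problems. Kac–Rice methods count critical points when $n$ is proportional to the dimension [10]. Our examples have a smooth loss and Gaussian data, and allow $n/d$ to grow. Dayi and Chen [4] study rank-one fine-tuning in a similar teacher model under online SGD.

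Our proofs use Mendelson's small-ball method [12] and the standard splitting of a sample into a regular part and a few large values. The minima are found by modifying the loss and showing that the minimizer does not feel the modification. This is in the spirit of penalization arguments in the calculus of variations [5].

## 2 Problem Statement

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_p)$ and let $y_i=o^T\sigma(W^\star x_i)$. The output layer $o$ is known, and $W^\star$ lies in a closed set $\mathcal C$. The loss and the PGD iteration are
$$
\mathcal L(W)=\frac1{2n}\sum_{i=1}^n\big(o^T\sigma(Wx_i)-y_i\big)^2,\qquad W_{k+1}=\mathcal P_{\mathcal C}\big(W_k-\mu\nabla\mathcal L(W_k)\big).
$$
For convex $\mathcal C$, a point is *stationary* if it is fixed by this iteration.

Throughout, $W^\star$ has orthonormal rows and $o\in\{\pm1\}^h$. The condition numbers in [13] then equal one, so poor conditioning plays no part in our lower bounds. By rotation invariance we take $W^\star=[I_h\ 0]$.

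**Assumption 1.** The activation $\sigma$ is $C^3$ and not affine, and $\sigma',\sigma'',\sigma'''$ are bounded.

Sigmoid, tanh, the error function and softplus satisfy this assumption. For each of them, $\beta:=\mathbb E\,\sigma'(g)$ is nonzero, where $g\sim\mathcal N(0,1)$.

### 2.1 Constraint Sets

Suppose $p\ge h+m+1$. Let $e=e_{h+1}$ and $V=\operatorname{span}\{e_{h+2},\dots,e_{h+m+1}\}$. Given $\xi\in\mathbb R^h$, we consider three sets.

- **Rank-one update with a frozen factor:** $\mathcal C_{\rm aff}=\{W^\star+\xi v^T: v\in V\}$, an affine subspace of dimension $m$.
- **Linear subspace:** $\mathcal C_{\rm lin}=\operatorname{span}\mathcal C_{\rm aff}$, of dimension $m+1$.
- **Rank-one update:** $\mathcal C_{\rm rank}=\{W:\operatorname{rank}(W-W_{\rm base})\le1\}$, where $W_{\rm base}=W^\star-\xi e^T$. This is the constraint of low-rank adaptation [7]. For this set we always take $m=p-h-1$.

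**Notation.** We fix a failure probability $\delta\in(0,1/10]$. The positive constants $c,C$ depend only on $\sigma$ and $\delta$, and may change between occurrences. Distances between matrices are Frobenius distances. For $u,u'\in\mathbb R^n$, put $\langle u,u'\rangle_n=u^Tu'/n$ and $\|u\|_n^2=\langle u,u\rangle_n$.

## 3 Main Results

### 3.1 Covering Dimension

The feasible ball $\mathcal T$ is the intersection of the unit Frobenius ball with the closure of $\{t(W-W^\star):t\ge0,\ W\in\mathcal C\}$.

**Definition 3.1** ([13]). The covering dimension $\operatorname{cover}(\mathcal T)$ is the infimum of $s\log B$ over the $s\ge0$ and $B\ge2$ with the following property. There is a set $S$ of radius at most $C_0$ whose closed convex hull contains $\mathcal T$, and whose $\varepsilon$-covering number is at most $(1+B/\varepsilon)^s$ for all $\varepsilon>0$.

Here $C_0\ge2$ is an absolute constant. We require $B\ge2$ because letting $B\downarrow1$ would make the infimum zero. A $d$-dimensional affine subspace has covering dimension at most $d$.

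For $\mathcal C_{\rm rank}$, the covering dimension is $O(p)$. Indeed, each element of $\mathcal T$ has rank at most two, so it is a product of bounded $h\times2$ and $2\times p$ factors.

Given an integer $1\le d\le hp$ with $\operatorname{cover}(\mathcal T)\le d$, define
$$
n_0=\begin{cases}d&\text{if }\mathcal C\text{ is an affine subspace of dimension at most }d,\\ d+\min\{hd,p\}&\text{in general.}\end{cases}
$$

### 3.2 Spurious Local Minima

**Theorem 3.2.** Let $p\ge h+m+1$ and $Cm\le n\le chm$, and set $R=\sqrt n/m$. There are deterministic $o\in\{\pm1\}^h$ and $\xi\in\mathbb R^h$ with the following property.

Let $\mathcal C$ be one of the sets of Section 2.1, and let $CR\le r\le c$. For $\mathcal C_{\rm lin}$ and $\mathcal C_{\rm rank}$, assume also that $r^2\le n/(hm)$. With probability at least $1-\delta$, the restriction of $\mathcal L$ to $\mathcal C$ has at least
$$
\exp\big(c\,r^2/R^2\big)
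$$
local minimizers within distance $r$ of $W^\star$, all with positive loss. Every continuous path in $\mathcal C$ from one of them to another, or to $W^\star$, climbs at least $R^2$ above its starting loss.

Two cases show the range of the theorem.

- Let $n/m$ and $h$ be suitably large constants. Then spurious minima occur at distance $O(m^{-1/2})$, and every ball of fixed radius around $W^\star$ contains $e^{\Omega(m)}$ of them.
- Let $p\ge Ch$ and $m=p-h-1$. All three models have $O(p)$ parameters. For every $n$ between $Cp$ and $chp$, the theorem gives spurious minima within distance $O(\sqrt{h/p})$.

If $p\ge Ch^2\log^4p$, the minima in the second case lie inside the radius of [13, Theorem 3.5]. Hence the requirement there that the iterate be independent of the data cannot be removed.

For sigmoid, tanh and the error function, negating $o_j$ together with the $j$th rows of $W$ and $W^\star$ preserves the loss. For these activations, $o$ can therefore be taken to be the all-ones vector.

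*Proof sketch.* We support $\xi$ on about $\ell$ nodes, where $\ell$ is a large multiple of $n/m$. The residual of sample $i$ is then close to $\ell\phi(v^Tx_i)$, for a function with $\phi(0)=\phi'(0)=\phi(1)=0$. Each sample is thus fitted well at two values of $v^Tx_i$.

Moving one sample from $0$ to $1$ raises the loss of the others by about $\ell/m$. Moving it back requires crossing a barrier of height about $\ell^2/n$, which is much larger. To trap many samples at once, we minimize a penalized loss and show that the penalty is locally constant at the minimizer. Appendix B has the full proof.

### 3.3 Radius of Convergence

The next result shows that both the distance $\sqrt n/m$ and the sample size $hm$ are optimal.

**Theorem 3.3.** Let $\mathcal C$ be closed and convex with $\operatorname{cover}(\mathcal T)\le d$. Let $m=\min\{d,p\}$ and $n\ge Cn_0$. Set
$$
\mu=\frac{c}{h(1+p/n)},\qquad r_0=\begin{cases}c&\text{if }n\ge Chm,\\ c\min\{1,\sqrt n/m\}&\text{otherwise.}\end{cases}
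$$
With probability at least $1-\delta$, simultaneously for all $W_0\in\mathcal C$ within distance $r_0$ of $W^\star$ and all $k\ge0$,
$$
\|W_k-W^\star\|_F^2\le(1-c\mu)^k\,\|W_0-W^\star\|_F^2 .
$$

Since $n_0\le2hm$, a single batch of $O(hm)$ samples always gives a constant radius. For the same networks, the uniform radius in [13, Theorem B.3] is $O((hp\log p)^{-1/2})$ at every sample size.

To combine the two theorems, fix one of two classes of constraints: affine subspaces of dimension at most $d$, or closed convex sets of covering dimension at most $d$. Let $n_0$ be the corresponding value. Call a radius *safe* if, for every $o$ and every $\mathcal C\ni W^\star$ in the class, $W^\star$ is the only stationary point within that radius with probability at least $1-\delta$. Let $R^\star$ be the supremum of the safe radii.

**Corollary 3.4.** Let $h\ge2$, $p\ge2h+2$ and $m=\min\{d,p\}$. For either class,
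$$
R^\star\asymp\begin{cases}\min\{1,\sqrt n/m\}&\text{if }Cn_0\le n\le chm,\\ 1&\text{if }n\ge Chm.\end{cases}
$$

*Proof.* The lower bounds follow from Theorem 3.3.

For the upper bounds, take $o_1=o_2$ and swap the first two rows of $W^\star$. This gives another point of zero loss at distance $2$. The line through the two points belongs to both classes, so $R^\star\le2$.

If $\sqrt n/m$ is below a small constant and $n\le chm$, apply Theorem 3.2 to $\mathcal C_{\rm aff}$ with dimension $\min\{d,p-h-1\}\ge m/2$. This gives $R^\star\le C\sqrt n/m$. ∎

For example, take $d=p$ and $h=\sqrt p$. The radius has order $p^{-1/2}$ at $n=Cp$ and grows to order $p^{-1/4}$ at $n=chp$. A further constant factor in $n$ raises it to order $1$.

### 3.4 Restricted Eigenvalue of the Hessian

It remains to explain the value of $n_0$. Let $\lambda(\mathcal T)$ be the infimum of $\nabla^2\mathcal L(W^\star)[U,U]$ over $U\in\mathcal T$ with $\|U\|_F=1$.

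**Theorem 3.5.**

(a) If $\operatorname{cover}(\mathcal T)\le d$ and $n\ge Cn_0$, then $\lambda(\mathcal T)\ge c$ with probability at least $1-\delta$.

(b) Suppose $\beta\ne0$, $p\ge2h+2$ and $\min\{h,d\}\ge C\log p$. For every $o$ there is a closed convex set with $\operatorname{cover}(\mathcal T)\le d$ such that the following holds for each $n\le c\min\{hd,p\}$. With probability at least $1-\delta$, we have $\lambda(\mathcal T)=0$, and $W^\star$ is not isolated among the points of $\mathcal C$ with zero loss.

A $d$-dimensional subspace has $\lambda(\mathcal T)=0$ whenever $n<d$. Under the hypotheses of (b), the order $d+\min\{hd,p\}$ is therefore sharp.

Part (b) contradicts [13, Theorem 3.4] as stated, since that theorem asks for only $O(d)$ samples for our networks. The gap is in Lemma D.3 there, which applies Adamczak's inequality for centered vectors [1] to a vector containing $o\odot\sigma'(W^\star x)$. The mean of this block has norm $|\beta|\sqrt h$. Part (a) confirms the bound $O(d)$ in our setting for all subspaces and whenever $d\ge p$.

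## 4 Conclusions

For subspace constraints, order $d$ samples make the Hessian at the ground truth positive definite. A neighborhood of fixed radius without spurious minima can require $h$ times as many. When $d\ge p\gg h$, the worst-case sample size for such a neighborhood has the same order as for the fully connected network.

The vector $\xi$ in our examples is designed, and the minima depend on the data. We do not show that PGD reaches them from a start that is independent of the data. A trajectory analysis, such as the leave-one-out method [9], might show that it avoids them. Theorem 3.2 shows that a proof of this could not rely only on the distance to $W^\star$.

## A Estimates over the feasible ball

Nothing in this appendix requires $\mathcal C$ to be convex. We use Gaussian concentration, Bernstein's inequality, symmetrization and contraction in their textbook forms [3, 16]. We also use Pisier's inequality [14]: for a $C^1$ function $f$ of a standard Gaussian vector and $q\ge2$,
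$$
\|f-\mathbb Ef\|_{L_q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L_q}.
$$

For $Z=W-W^\star$, define the residuals and their derivatives by
$$
F_i=o^T\sigma(Wx_i)-y_i,\qquad (J_ZU)_i=\big(o\odot\sigma'(Wx_i)\big)^TUx_i .
$$
Then
$$
\mathcal L(W)=\tfrac12\|F\|_n^2,\qquad\langle\nabla\mathcal L(W),U\rangle=\langle F,J_ZU\rangle_n,\qquad\nabla^2\mathcal L(W^\star)[U,U]=\|J_0U\|_n^2 .
$$
Since $\sigma'$ and $\sigma''$ are bounded,
$$
|F_i-(J_0Z)_i|+|(J_ZZ)_i-(J_0Z)_i|\le C\min\big\{\|Zx_i\|^2,\ \sqrt h\,\|Zx_i\|\big\}.\tag{A.1}
$$

### A.1 Moments of the linearized output

Let $Y_U(x)=(o\odot\sigma'(W^\star x))^TUx$, and define $\tilde Y_U$ by
$$
Y_U=\mathbb EY_U+\beta\,o^TUx+\tilde Y_U.\tag{A.2}
$$

**Lemma A.1.** For all $U$ and all $q\ge2$:

(a) $\|Y_U\|_{L_2}\ge c\|U\|_F$;

(b) $\|\tilde Y_U\|_{L_q}\le Cq\|U\|_F$;

(c) $\|\beta U^To\|+\|Y_U\|_{L_4}\le C\|Y_U\|_{L_2}$.

*Proof.* (a) Neither $\sigma'(t)$ nor $t\sigma'(t)$ is affine. So there are normalized Hermite polynomials $H,H_*$ of degree at least two with
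$$
\nu=\mathbb E\,\sigma'(g)H(g)\ne0,\qquad\nu_*=\mathbb E\,g\sigma'(g)H_*(g)\ne0 .
$$
Write $x^{(j)}$ for the coordinates of $x$. The functions $H(x^{(j)})x^{(l)}$ and $H_*(x^{(j)})$, with $j\le h$ and $l\ne j$, are orthonormal. Their inner products with $Y_U$ are $\nu o_jU_{jl}$ and $\nu_*o_jU_{jj}$. Bessel's inequality gives (a).

(b) Let $u=o\odot(\sigma'(W^\star x)-\beta\mathbf 1)$, which has independent, centered, bounded entries. Then $\tilde Y_U=u^TUx-\mathbb E\,u^TUx$, so
$$
\|\nabla\tilde Y_U\|\le\|U^Tu\|+C\|Ux\| .
$$
Both terms have $L_2$ norm and Lipschitz constant at most $C\|U\|_F$. Hence their $L_q$ norms are at most $C\sqrt q\|U\|_F$. Pisier's inequality gives (b).

(c) By (a) and (b), $\|\tilde Y_U\|_{L_4}\le C\|Y_U\|_{L_2}$. By (A.2), the Gaussian variable $\beta o^TUx$ then has $L_2$ norm, and hence $L_4$ norm, at most $C\|Y_U\|_{L_2}$. Both claims follow. ∎

### A.2 Uniform bounds

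In this subsection, $\operatorname{cover}(\mathcal T)\le d$ and $m=\min\{d,p\}$. Let $\mathcal K=\{tU:t\ge0,\ U\in\mathcal T\}$.

**Lemma A.2.** Let $N$ be a random seminorm. Suppose that for every $u\ge1$ and every set $\mathcal A$ of at most $e^u$ points in the unit ball,
$$
\mathbb E\max_{\mathcal A}N\le\alpha_0+\alpha_1\sqrt u+\alpha_2u .
$$
Then $\mathbb E\sup_{\mathcal T}N\le C(\alpha_0+\alpha_1\sqrt d+\alpha_2d)$.

*Proof.* Choose $S$ in Definition 3.1 with $s\log B\le2d$. By convexity, $\sup_{\mathcal T}N\le\sup_SN$. For $j\ge0$, the set $S$ has a $2^{-j}$-net of size at most $e^{Cd(j+1)}$.

By telescoping, each point of $S$ equals $\sum_{j\ge0}C2^{-j}U_j$, where $U_j$ belongs to a fixed set of at most $e^{Cd(j+1)}$ points in the unit ball. Apply the hypothesis for each $j$ and sum. ∎

**Lemma A.3.** If $n\ge Cn_0$, then with probability at least $1-\delta$, every $U\in\mathcal K$ satisfies $|(J_0U)_i|\ge c\|U\|_F$ for at least $cn$ indices $i$.

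*Proof.* Let $\mathcal E=\{U\in\mathcal K:\|Y_U\|_{L_2}=1\}$. By Lemma A.1(a), $\mathcal E\subset C\mathcal T$. By Lemma A.1(c) and the Paley–Zygmund inequality, $\mathbb P(|Y_U|\ge1/2)\ge c$ on $\mathcal E$.

Let $\varphi:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $0$ on $[-1/4,1/4]$ and equal to $1$ outside $(-1/2,1/2)$. With independent random signs $\epsilon_i$, symmetrization and contraction give
$$
\mathbb E\sup_{U\in\mathcal E}\Big|\frac1n\sum_i\varphi(Y_U(x_i))-\mathbb E\varphi(Y_U)\Big|\le C\,\mathbb E\sup_{U\in\mathcal E}\Big|\frac1n\sum_i\epsilon_iY_U(x_i)\Big| .
$$
For a subspace of dimension at most $d$, expanding in an $L_2$-orthonormal basis bounds the last expectation by $\sqrt{d/n}$.

For a general set, we treat the three terms of (A.2) separately.

- The constant term contributes at most $n^{-1/2}$.
- The linear term contributes $n^{-1/2}\,\mathbb E\sup_{\mathcal E}|\beta o^TUx|$. This is at most $C\sqrt{p/n}$ by Lemma A.1(c). It is also at most $C\sqrt{hd/n}$ by Lemma A.2, because $\|U^To\|\le\sqrt h\|U\|_F$.
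- The last term contributes at most $C(\sqrt{d/n}+d/n)$, by Lemma A.1(b), Bernstein's inequality and Lemma A.2.

In both cases the total is at most $C\sqrt{n_0/n}$. By Markov's inequality, with probability at least $1-\delta$, every $U\in\mathcal E$ has $|Y_U(x_i)|\ge1/4\ge c\|U\|_F$ for at least $cn$ indices. Homogeneity extends this to $\mathcal K$. ∎

**Lemma A.4.** With probability at least $1-\delta$, the following hold for all $Z\in\mathcal K$ and $\tau>0$, where $r=\|Z\|_F$:
$$
\sum_i\|Zx_i\|^2\le C(n+m)r^2,
$$
$$
\sum_i\min\big\{\|Zx_i\|^4,\ \tau\|Zx_i\|^2\big\}\le C\big(nr^4+\min\{m^2r^4,\ \tau mr^2\}\big).
$$

*Proof.* It suffices to find, for each $Z$, vectors $u',u''\in\mathbb R^n$ with
$$
\|Zx_i\|\le|u'_i|+|u''_i|,\qquad\|u'\|_4\le Cn^{1/4}r,\qquad\|u''\|_2\le C\sqrt m\,r.\tag{A.3}
$$
The first claim then follows from $\|u'\|_2\le n^{1/4}\|u'\|_4$. The second sum is at most $16\|u'\|_4^4+16\min\{\|u''\|_2^4,\tau\|u''\|_2^2\}$.

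Suppose first that $m=d$. The norm
$$
\|u\|_\sharp=\inf_{u=u'+u''}\big(n^{-1/4}\|u'\|_4+d^{-1/2}\|u''\|_2\big)
$$
is monotone in the absolute values of the coordinates. Hence $N(U)=\|(\|Ux_i\|)_{i\le n}\|_\sharp$ is a seminorm. For $\|U\|_F\le1$, it has mean at most $3^{1/4}$ and is a $d^{-1/2}$-Lipschitz function of the data. Gaussian concentration and Lemma A.2 give $\mathbb E\sup_{\mathcal T}N\le C$. Markov's inequality yields (A.3).

If $m=p$, apply the preceding case to the unit ball of $\mathbb R^{1\times p}$. Let $Z$ have singular values $s_j$ and right singular vectors $v_j$, and let $u'^{(j)},u''^{(j)}$ satisfy (A.3) for $v_j^T$. Set $u'_i=(\sum_js_j^2(u_i'^{(j)})^2)^{1/2}$, and define $u''$ likewise. Minkowski's inequality gives (A.3) for $Z$. ∎

**Corollary A.5.** If $n\ge Cn_0$, then with probability at least $1-\delta$, every $W\in\mathcal C$ within distance $c$ of $W^\star$ satisfies $\mathcal L(W)\ge c\|W-W^\star\|_F^2$.

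*Proof.* Let $r=\|Z\|_F$. By Lemma A.3, at least $cn$ indices have $|(J_0Z)_i|\ge cr$. By the first bound of Lemma A.4, at least half of these also have $\|Zx_i\|^2\le Cr^2$. For those indices, (A.1) gives $|F_i|\ge cr-Cr^2\ge cr/2$. ∎

## B Proof of the main theorem

We prove Theorem 3.2. The proof uses a large constant $A$, which is chosen last. The constants in the estimates below do not depend on $A$. Those in the statement of the theorem may.

### B.1 A block of nine nodes

The function
$$
\bar\sigma(t)=\mathbb E\,\sigma(g+t)=\mathbb E\big[\sigma(g)e^{tg-t^2/2}\big]
$$
is entire. Its Taylor coefficients $\bar\sigma_j$, $j\ge1$, are nonzero multiples of the Hermite coefficients of $\sigma'$. Since $\sigma'$ is bounded and nonconstant, infinitely many of them are nonzero.

Let $\psi(t)=\bar\sigma(2t)-2\bar\sigma(t)+\bar\sigma(0)$. Choose $\omega>0$ with $\psi(\omega)\ne0$. Since $\psi(0)=0$, there is $\theta\in(0,1)$ with $\psi(\theta\omega)=\psi(\omega)/2$. A block consists of the following nodes.

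| Number of nodes | $o_j$ | $\xi_j$ |
|---|---|---|
| 1 | $+1$ | $2\omega$ |
| 2 | $-1$ | $\omega$ |
| 2 | $-1$ | $2\theta\omega$ |
| 4 | $+1$ | $\theta\omega$ |

Its mean response is
$$
\phi(t)=\sum_{j=1}^9o_j\big(\bar\sigma(\xi_jt)-\bar\sigma(0)\big)=\psi(\omega t)-2\psi(\theta\omega t).
$$
By construction, $\phi(0)=\phi'(0)=\phi(1)=0$. For $j\ge1$, its $j$th Taylor coefficient is $\bar\sigma_j\omega^j(2^j-2)(1-2\theta^j)$. So $\phi$ does not vanish identically on $[0,1]$, and $\phi^2$ is not convex there.

At a point where $(\phi^2)''<0$, we also have $\phi\ne0$. Hence there are a nondegenerate closed interval $I\subset(0,1)$ and $\gamma>0$ such that
$$
(\phi^2/2)''\le-3\gamma\quad\text{and}\quad\phi^2\ge2\gamma\qquad\text{on }I.\tag{B.1}
$$

Set $\ell=\lceil An/m\rceil$. The hypotheses give $A\le\ell\le h/9$. We form $(o,\xi)$ from $\ell$ blocks, and put $(o_j,\xi_j)=(1,0)$ for the remaining nodes. Thus $\xi$ has bounded entries and $\|\xi\|^2\asymp\ell$.

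### B.2 Coordinates near the ground truth

Let $\mathcal B=\{W\in\mathcal C:\|W-W^\star\|_F\le r\}$, a compact set. Every $W\in\mathcal B$ has a unique representation, continuous in $W$, of the form
$$
Z=W-W^\star=\alpha W^\star+\zeta e^T+(\xi+\zeta)v^T,
$$
with the following restrictions.

- For $\mathcal C_{\rm aff}$: $\alpha=0$, $\zeta=0$ and $v\in V$.
- For $\mathcal C_{\rm lin}$: $\zeta=0$ and $v\in V$.
- For $\mathcal C_{\rm rank}$: $\alpha=0$ and $v\perp e$.

In the last case we put $\zeta=Ze$. Then $(W-W_{\rm base})e=\xi+\zeta\ne0$, so $W-W_{\rm base}=(\xi+\zeta)(e+v)^T$ for a unique $v\perp e$. In that case the hypotheses on $r$ also force $m\ge h$, so that $p\le3m$.

In all three cases,
$$
\|Z\|_F^2=h\alpha^2+\|\zeta\|^2+\|\xi+\zeta\|^2\|v\|^2\ge c\ell\|v\|^2.\tag{B.2}
$$

Let $a_i=W^\star x_i$ and $b_i=e^Tx_i$, and let $z_i$ be the projection of $x_i$ onto $V$. These variables are independent. Put $t_i=v^Tx_i$. The residual is $F_i=\tilde f_i(t_i)$, where
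$$
\tilde f_i(t)=o^T\sigma\big(a_i+\alpha a_i+b_i\zeta+t(\xi+\zeta)\big)-o^T\sigma(a_i).
$$
Write $f_i$ for this function when $\alpha=0$ and $\zeta=0$. Then $f_i$ is a sum of $9\ell$ independent terms, and $\mathbb Ef_i=\ell\phi$.

Let $\Lambda_i=1+|b_i|+\|a_i\|/\sqrt h$. Throughout $\mathcal B$, we have
$$
|\tilde f_i^{(q)}(t)-f_i^{(q)}(t)|\le C\sqrt\ell\,\Lambda_i\qquad(|t|\le1,\ q=0,1,2),\tag{B.3}
$$
$$
|\tilde f_i'(t)|+|\tilde f_i''(t)|\le C\ell\qquad(t\in\mathbb R).\tag{B.4}
$$
For $\mathcal C_{\rm aff}$, (B.3) is trivial. For the other two sets, $hr^2\le n/m\le\ell$. The term of node $j$ changes by at most $C(|\alpha a_{ij}|+|b_i\zeta_j|+|\zeta_j|)$, and these changes sum to at most $C\sqrt h\,r\Lambda_i$. This proves (B.3). The bound (B.4) follows from $\|\xi+\zeta\|_1+\|\xi+\zeta\|_2^2\le C\ell$.

Set $M_i=|f_i'(0)|+C\sqrt\ell\,\Lambda_i$. By (B.3) and (B.4),
$$
|\tilde f_i'(t)|\le M_i+C\ell\min\{|t|,1\}.\tag{B.5}
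$$
Since $\phi'(0)=0$, the variable $f_i'(0)$ is a centered sum of $9\ell$ bounded independent terms. Therefore $\mathbb EM_i^4\le C\ell^2$.

With probability at least $1-3\delta/4$, the following hold throughout $\mathcal B$, for a constant $c_0\in(0,1)$:
$$
\mathcal L(W)\ge c_0\|Z\|_F^2,\qquad\sum_j\min\{t_j^4,1\}\le C\big(n\|v\|^4+m\|v\|^2\big),\qquad\sum_jM_j^4\le Cn\ell^2.\tag{B.6}
$$
The first bound is Corollary A.5. The second is Lemma A.4 with one row and $\tau=1$, since $v$ ranges over a subspace of dimension at most $3m$. The third is Markov's inequality.

### B.3 Good samples

Call an index $i$ *good* if all of the following hold:

- $\Lambda_i\le C_*$;
- $\sup_I|f_i^{(q)}-\ell\phi^{(q)}|\le C_*\sqrt\ell$ for $q=0,1,2$;
- $\|z_i\|^2\ge m/2$ and $\sum_{j\ne i}(z_i^Tz_j)^4\le C_*n\|z_i\|^4$.

For $q\le3$ and fixed $t\in I$, the variance of $f_i^{(q)}(t)$ is at most $C\ell$. The inequality $\sup_I|f|\le|f(\min I)|+\int_I|f'|$ shows that each supremum above has mean at most $C\sqrt\ell$. Also, $m$ is large, because $m^{-1/2}\le R\le c$. By Markov's and Chebyshev's inequalities, we can choose $C_*$ so that each index is good with probability at least $1-\delta/64$.

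Let $G$ be the set of good indices. If $A$, and hence $\ell$, is large, then (B.1) and (B.3) give
$$
(\tilde f_i^2/2)''\le-2\gamma\ell^2\quad\text{and}\quad\tilde f_i^2\ge\gamma\ell^2\qquad\text{on }I,\ \text{for all }i\in G.\tag{B.7}
$$

### B.4 A penalized loss

Let $I'$ be the closed middle third of $I$. Choose smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$ as follows. The bump $\chi_0$ is supported in $I$ and equals $1$ on $I'$. The step $\chi_1$ equals $1$ to the left of $I'$ and $0$ to its right.

Fix $\eta\in(0,\gamma/4]$ with $\eta(\|\chi_0''\|_\infty+\|\chi_1''\|_\infty)\le\gamma$, and put $D=\eta\ell^2/n$. For $Q\subset\{1,\dots,n\}$, define on $\mathcal B$
$$
\Phi_Q=\mathcal L+D\sum_{i\in Q\cap G}\chi_1(t_i)-D\sum_{i\in G}\chi_0(t_i).
$$
The step keeps the samples of $Q$ to the right of $I$, and the bump will certify the barrier. By (B.7), $D\chi_0(t_i)\le F_i^2/(4n)$ for $i\in G$. Hence
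$$
\Phi_Q\ge\tfrac12\mathcal L+D\sum_{i\in Q\cap G}\chi_1(t_i).\tag{B.8}
$$

We next find a point where $\Phi_Q$ is small. Fix $Q$ of size $k$, where $1\le k\le m/\ell$. Let
$$
v_Q=\frac1m\sum_{i\in Q}z_i,\qquad W_Q=W^\star+\xi v_Q^T\in\mathcal C,
$$
$$
\Psi_Q=\|W_Q-W^\star\|_F^2+\mathcal L(W_Q)+D\sum_{i\in Q}\chi_1(v_Q^Tz_i).
$$

**Lemma B.1.** $\mathbb E\Psi_Q\le Ck\ell/m$.

*Proof.* We have $\mathbb E\|v_Q\|^2=k/m$ and $\mathbb E\|v_Q\|^4\le3k^2/m^2$. This bounds the first term.

For $j\notin Q$, the objects $f_j$, $z_j$ and $v_Q$ are independent. Since $|f_j(t)|\le|f_j'(0)||t|+C\ell t^2$,
$$
\mathbb Ef_j(v_Q^Tz_j)^2\le C\Big(\frac{k\ell}m+\frac{k^2\ell^2}{m^2}\Big)\le\frac{Ck\ell}m .
$$

For $i\in Q$, we have $\mathbb E(v_Q^Tz_i-1)^2=(k+1)/m$. Also $\mathbb Ef_i(1)^2\le C\ell$, because $\phi(1)=0$. By (B.4),
$$
\mathbb Ef_i(v_Q^Tz_i)^2\le C(\ell+\ell^2k/m)\le C\ell .
$$
Thus $\mathbb E\mathcal L(W_Q)\le C(k\ell/m+k\ell/n)\le Ck\ell/m$.

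Finally, Chebyshev's inequality gives $\mathbb E\chi_1(v_Q^Tz_i)\le Ck/m$ for $i\in Q$. So the last term has mean at most $Ck^2\ell^2/(nm)\le Ck\ell/m$. ∎

Choose $C_1\ge1$ so that $\Psi_Q\le C_1k\ell/m$ with probability at least $1-\delta/16$. From now on, let
$$
k=\Big\lfloor\frac{c_0r^2m}{4C_1\ell}\Big\rfloor .
$$
Then $k\le m/\ell$. The lower bound on $r$ in the theorem ensures $k\ge1$.

Call a $k$-set $Q$ *successful* if $\Psi_Q\le C_1k\ell/m$ and $|Q\cap G|\ge3k/4$. Each $Q$ fails with probability at most $\delta/8$. By Markov's inequality, at least half of all $k$-sets are successful with probability at least $1-\delta/4$. We assume this event and (B.6). The rest of the proof is deterministic.

Let $Q$ be successful, and let $\hat W$ minimize $\Phi_Q$ on $\mathcal B$. Since $W_Q\in\mathcal B$ and $\Phi_Q(W_Q)\le\Psi_Q$, (B.8) gives
$$
\mathcal L(\hat W)\le\frac{2C_1k\ell}m\le\frac{c_0r^2}2,\qquad\sum_{i\in Q\cap G}\chi_1(t_i)\le\frac{C_1k}{\eta A}\le\frac k4,\tag{B.9}
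$$
for large $A$. By (B.6), $\|\hat W-W^\star\|_F<r$.

By (B.2) and (B.6), we also have $\|v\|^2\le Ck/m$ at $\hat W$. Since $nk\le\ell mk\le m^2$, the second bound of (B.6) becomes
$$
\sum_j\min\{t_j^4,1\}\le Ck.\tag{B.10}
$$

### B.5 The penalty is locally constant at the minimizer

**Lemma B.2.** If $A$ is large enough, then at $\hat W$ no good index has $t_i\in I$.

*Proof.* Suppose $i\in G$ and $t_i\in I$. Keep $\alpha$ and $\zeta$ fixed, and move $v$ in the direction $w=z_i/\|z_i\|^2$. Small moves of either sign stay in $\mathcal B$. So the second derivative of $n\Phi_Q$ along this line is nonnegative. It equals $\sum_jH_j(w^Tx_j)^2$, where
$$
H_j=(\tilde f_j^2/2)''(t_j)+\eta\ell^2\big(\mathbf 1_{j\in Q\cap G}\,\chi_1''(t_j)-\mathbf 1_{j\in G}\,\chi_0''(t_j)\big).
$$
We have $w^Tx_i=1$, and (B.7) gives $H_i\le-\gamma\ell^2$.

For the other terms, write $(\tilde f_j^2/2)''=(\tilde f_j')^2+\tilde f_j\tilde f_j''$. The penalty contributes only when $t_j\in I$, and $I$ is bounded away from zero. By (B.4) and (B.5),
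$$
|H_j|\le C\big(M_j^2+\ell^2\min\{t_j^2,1\}+\ell|F_j|\big).
$$
Now (B.6), (B.9) and (B.10) give
$$
\sum_jH_j^2\le C(n\ell^2+\ell^4k)\le C\ell^3m .
$$
Since $i$ is good, $\sum_{j\ne i}(w^Tx_j)^4\le Cn/m^2$. By the Cauchy–Schwarz inequality,
$$
\sum_{j\ne i}H_j(w^Tx_j)^2\le C\ell^2\sqrt{\frac n{\ell m}}\le\frac{C\ell^2}{\sqrt A}.
$$
For large $A$, the second derivative is therefore negative, a contradiction. ∎

By Lemma B.2, $\Phi_Q-\mathcal L$ is constant near $\hat W$. Hence $\hat W$ is a local minimizer of $\mathcal L$ on $\mathcal C$.

### B.6 Counting the minima and bounding the barriers

Define the *signature* of $\hat W$ as $P=\{i\in G:t_i>\max I\}$. By (B.9), (B.10) and Lemma B.2,
$$
|P\cap Q|\ge k/2,\qquad|P|\le C_2k,
$$
for a constant $C_2$. In particular $P$ is nonempty. So $\hat W\ne W^\star$, and $\mathcal L(\hat W)>0$ by (B.6).

For a fixed $P$ with $|P|\le C_2k$, the fraction of $k$-sets that meet $P$ in at least $k/2$ points is at most $2^k(C_2k/n)^{k/2}$. At least half of all $k$-sets are successful, and $k\le m/\ell\le n/A$. For large $A$, the number of distinct signatures is therefore at least
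$$
\frac12\Big(\frac{A}{4C_2}\Big)^{k/2}\ge e^k .
$$
Keep one minimizer for each signature. Since $\ell\le2An/m$, we have $k\ge cr^2/(AR^2)$. This gives the stated count.

Now consider a path in $\mathcal C$ from one of these points $\hat W$ to another, or to $W^\star$. For some good $i$, the value $t_i$ lies on opposite sides of $I$ at the two ends. So there is a first point $W'$ on the path at which either $\|W'-W^\star\|_F=r$ or some good $t_i$ lies in $I'$.

- In the first case, (B.6) and (B.9) give $\mathcal L(W')\ge\mathcal L(\hat W)+c_0r^2/2$.
- In the second case, the terms $\chi_1(t_i)$ with $i\in G$ have not changed, while $\sum_{i\in G}\chi_0(t_i)$ has risen from $0$ to at least $1$. Since $\Phi_Q(W')\ge\Phi_Q(\hat W)$, we get $\mathcal L(W')\ge\mathcal L(\hat W)+D$.

We have $D\ge\eta A^2R^2$ and $r\ge CR$. So both increases are at least $R^2$ when the constants are large. This proves Theorem 3.2. ∎

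## C Proof of convergence

We prove Theorem 3.3. Assume the conclusions of Lemmas A.3 and A.4, and the standard bound $\|[x_1\cdots x_n]\|^2\le C(n+p)$. After adjusting constants, these hold together with probability at least $1-\delta$.

Let $W\in\mathcal C$ and $Z=W-W^\star$, with $r=\|Z\|_F\le r_0$. Lemma A.3 gives $\|J_0Z\|_n\ge cr$. By (A.1) and Lemma A.4 with $\tau=h$,
$$
\|F-J_0Z\|_n^2+\|J_ZZ-J_0Z\|_n^2\le Cr^2\Big(r^2+\frac{\min\{m^2r^2,\ hm\}}n\Big).
$$
In both cases of the definition of $r_0$, the bracket can be made as small as we wish. So both norms on the left are at most $\frac1{10}\|J_0Z\|_n$. It follows that $\|F\|_n\ge cr$ and $\|J_ZZ-F\|_n\le\frac12\|F\|_n$. Hence
$$
\langle\nabla\mathcal L(W),Z\rangle=\langle F,J_ZZ\rangle_n\ge\tfrac12\|F\|_n^2 .
$$

Since $|(J_ZU)_i|\le C\sqrt h\,\|Ux_i\|$ for every $U$, we also have
$$
\|\nabla\mathcal L(W)\|_F^2\le Ch(1+p/n)\|F\|_n^2 .
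$$
Projection onto $\mathcal C$ is nonexpansive and fixes $W^\star$. With our choice of $\mu$, the next iterate $W^+$ satisfies
$$
\|W^+-W^\star\|_F^2\le\|Z-\mu\nabla\mathcal L(W)\|_F^2\le r^2-\frac\mu2\|F\|_n^2\le(1-c\mu)r^2 .
$$
In particular, $W^+$ stays within distance $r_0$ of $W^\star$. The theorem follows by induction. ∎

## D Result on the restricted eigenvalue

Theorem 3.5(a) is immediate from Lemma A.3. We prove part (b).

### D.1 The constraint set

Let $p'=p-h-1\ge p/2$, and split $x=(a,b,z)\in\mathbb R^h\times\mathbb R\times\mathbb R^{p'}$. For $t\in\mathbb R$ and $v\in\mathbb R^{p'}$, define the matrix $U(t,v)$ by
$$
U(t,v)\,x=t\,b\,e_1+h^{-1/2}(v^Tz)\,o .
$$
The map $(t,v)\mapsto U(t,v)$ is a linear isometry. Put $k=\min\{\lfloor d/4\rfloor,p'\}$ and $\epsilon=\sqrt{k/p'}$, and let
$$
\mathcal C=\{W^\star+U(t,v):\|v\|\le\epsilon t\}.
$$

To bound the covering dimension, split the coordinates of $v$ into $\lceil p'/k\rceil\le2p'/k$ groups of size at most $k$. Write $v_l$ for the restriction of $v$ to group $l$. If $U(t,v)\in\mathcal T$, then $t\le1$, and the Cauchy–Schwarz inequality gives $\sum_l\|v_l\|\le\sqrt2$. Hence $(t,v)$ is a convex combination of $(t,0)$ and the points $(t,\sqrt2\,v_l/\|v_l\|)$ with $v_l\ne0$.

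These points lie in a set $S$ that is a union of at most $p$ centered balls of radius $2$, each of dimension at most $k+1$. For $\varepsilon<2$, the $\varepsilon$-covering number of $S$ is at most
$$
p\,(1+4/\varepsilon)^{k+1}\le(1+4/\varepsilon)^{k+1+\log p}.
$$
For $\varepsilon\ge2$ it equals $1$. Therefore $\operatorname{cover}(\mathcal T)\le(k+1+\log p)\log4\le d$.

### D.2 A feasible null direction

We have
$$
(J_0U(t,v))_i=t\,o_1\sigma'(a_{i1})b_i+N_i\,v^Tz_i,\qquad N_i=h^{-1/2}\sum_{j\le h}\sigma'(a_{ij}).
$$
By hypothesis, $n\le p'/4$ and $h\ge C\log p$. So the following hold together with probability at least $1-\delta$.

- By Hoeffding's inequality, $|N_i|\ge|\beta|\sqrt h/2$ for all $i$.
- By Markov's inequality, $\sum_ib_i^2\le Cn$.
- The Gaussian matrix with rows $z_i^T$ has smallest singular value at least $\sqrt{p'}/4$. This uses the standard bound $\mathbb P(s_{\min}<\sqrt{p'}-\sqrt n-u)\le e^{-u^2/2}$.

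The equations $v^Tz_i=-o_1\sigma'(a_{i1})b_i/N_i$ then have a unique solution $v_0$ in the span of the $z_i$. It satisfies
$$
\|v_0\|^2\le\frac{Cn}{hp'}\le\frac{\epsilon^2}4,
$$
where the last step uses $n\le c\min\{hd,p\}$. Thus $U(1,v_0)$ is a nonzero feasible direction with $J_0U(1,v_0)=0$. This proves $\lambda(\mathcal T)=0$.

Finally, restrict $v$ to the span of the $z_i$. The derivative of the residual vector $F$ with respect to $v$ is invertible at $(t,v)=(0,0)$. The implicit function theorem gives a curve $v(t)=tv_0+O(t^2)$ along which $F=0$. Since $\|v_0\|\le\epsilon/2$, the points $W^\star+U(t,v(t))$ lie in $\mathcal C$ for all small $t>0$. So $W^\star$ is not isolated among the points of zero loss. ∎
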